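\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf A Short Convergence Proof for Extensions of ADMM\\[1mm]
with Linear Equality or Inequality Constraints}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\hrule\medskip
{\small\noindent{\bf Abstract.}
He, Xu and Yuan extended the alternating direction method of multipliers (ADMM) to $p$-block convex problems with linear equality or inequality constraints. Their convergence proof, like its later refinements, encodes each algorithm by block matrices and verifies conditions on them. We give a proof without this encoding: one inequality for three vectors is applied once to each subproblem, and the results telescope. The same sum treats the primal-dual and the dual-primal algorithm for every $p$, and gives the original contraction inequality with the original norms. Since it compares two arbitrary iterations, it also identifies the limit without passing to the limit in a variational inequality, and without any rank condition. This last step applies to the abstract prediction-correction framework as well, where it closes a gap in the original argument.\par}
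\medskip\hrule

\section{Introduction}

The alternating direction method of multipliers (ADMM) \cite{GM} solves two-block convex problems with linear equality constraints by treating one block at a time. With three blocks its direct extension can diverge \cite{CHYY}. Some modification is therefore needed for the model
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\;\Big|\;\sum_{i=1}^pA_ix_i=b\ (\text{or}\ge b),\ \ x_i\in\X_i\Big\},
\end{equation}
in which $p\ge1$, the functions $\theta_i:\R^{n_i}\to\R$ are convex, the sets $\X_i\subseteq\R^{n_i}$ are closed and convex, $A_i\in\R^{m\times n_i}$ and $b\in\R^m$.

He, Xu and Yuan \cite{HXY} proposed a primal-dual and a dual-primal extension of the ADMM for \eqref{model}, together with a prediction-correction framework containing both. The iterate $\xi^k$ consists of the scaled vectors $A_ix_i^k$ and the scaled multiplier. Their main theorem states that, for certain positive definite matrices $\cH$ and $\cG$,
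\begin{equation}\label{contraction}
\|\xi^{k+1}-\xi^*\|_\cH^2\le\|\xi^k-\xi^*\|_\cH^2-\|\xi^k-\tilde\xi^k\|_\cG^2,\qquad\forall\,\xi^*\in\Xi^*,
\end{equation}
and that $\{\xi^k\}$ converges to a point of $\Xi^*$. Here $\tilde\xi^k$ represents the predictor and $\Xi^*$ the saddle points. See \cite[Theorems 3.1, 3.2, 6.1, 6.2]{HXY} for the framework and \cite[Theorems 4.1, 5.1 and Sections 7--9]{HXY} for the algorithms.

For each algorithm, the proof in \cite{HXY} assembles a prediction matrix $\cQ$ and a correction matrix $\cM$, exhibits $\cH$, checks $\cH\cM=\cQ$ and $\cQ^T+\cQ-\cM^T\cH\cM\succ0$, and then invokes the framework. The shortest verification that we know of is due to He and Yuan \cite{HY22}, who write $\cM=\cQ^{-T}D$ and check $0\prec D\prec\cQ^T+\cQ$. It still needs the framework and the matrices of each algorithm. Xue \cite[Section 2.2]{Xue} gives a concise operator proof for the framework. It assumes a metric that is positive definite in the original variables, which for these algorithms means that every $A_i$ has full column rank.

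Our purpose is to prove the theorem directly. We pass to partial sums of the blocks and follow the multiplier as it changes during the sweep. In these variables each of the $p+1$ subproblems contributes one term of a telescoping sum, and that sum is the whole estimate.

Several ingredients come from earlier work. Reading an ADMM subproblem as a resolvent step on the multiplier goes back to Gabay \cite{Gabay}. The closest argument is that of Malitsky and Tam \cite[Lemma 4.3]{MT}, who store partial sums and add monotonicity inequalities along a chain of resolvents. They obtain a different multi-block ADMM; see also \cite{BCN,CLL} for graph-based families. Comparing two iterations is standard for averaged maps, and is used for consecutive iterations in \cite{HY15} and \cite[Lemma 1]{Xue}. Our limit argument is a form of the classical one for nonexpansive maps \cite{Opial}. What we add is the reduction of both algorithms of \cite{HXY} to the single sum \eqref{sum}, and an exact condition for the limit to lie in $\Xi^*$.

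Section \ref{sec:vi} fixes the notation. Section \ref{sec:road} reduces convergence to two properties and verifies them for the framework. Section \ref{sec:alg} verifies them for the algorithms, independently of the framework. Section \ref{sec:ex} shows why the prediction step must be assumed solvable, and Section \ref{sec:end} concludes.

\section{Variational inequality characterization}\label{sec:vi}

We need two elementary facts.

\begin{lemma}\label{opt}
Let $\mathcal Z$ be a convex set, $g$ a convex function, and $f$ a differentiable convex function. A point $\tilde y\in\mathcal Z$ minimizes $g+f$ on $\mathcal Z$ if and only if
$g(y)-g(\tilde y)+(y-\tilde y)^T\nabla f(\tilde y)\ge0$ for all $y\in\mathcal Z$.
\end{lemma}
\begin{proof}
For necessity, compare $\tilde y$ with $\tilde y+t(y-\tilde y)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. For sufficiency, use $f(y)-f(\tilde y)\ge(y-\tilde y)^T\nabla f(\tilde y)$.
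\end{proof}

\begin{lemma}\label{three}
If $u^Tv\ge0$, then $\|c+u\|^2+\|c+v\|^2\le\|c+u+v\|^2+\|c\|^2$ for every $c$.
\end{lemma}
\begin{proof}
The right-hand side minus the left-hand side is $2u^Tv$.
\end{proof}

Let $\Lambda=\R^m$ for equality constraints and $\Lambda=\R^m_+$ for inequality constraints. Write $x=(x_1,\dots,x_p)$, $w=(x,\lambda)$, $\theta(x)=\sum_i\theta_i(x_i)$ and $\Omega=\X_1\times\dots\times\X_p\times\Lambda$. By definition, $w^*\in\Omega$ is a saddle point of the Lagrangian $\theta(x)-\lambda^T(\sum_iA_ix_i-b)$ when
\begin{equation}\label{saddle}
\begin{cases}
\theta_i(x_i)-\theta_i(x_i^*)-(x_i-x_i^*)^TA_i^T\lambda^*\ge0,&\forall\,x_i\in\X_i,\ \ i=1,\dots,p,\\[1mm]
(\ell-\lambda^*)^T\big(\sum_iA_ix_i^*-b\big)\ge0,&\forall\,\ell\in\Lambda.
\end{cases}
\end{equation}
With $F(w)=(-A_1^T\lambda,\dots,-A_p^T\lambda,\sum_iA_ix_i-b)$, this is the variational inequality
\begin{equation}\label{vi}
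\theta(x)-\theta(x^*)+(w-w^*)^TF(w^*)\ge0,\qquad\forall\,w\in\Omega.
\end{equation}
The set $\Omega^*$ of saddle points is assumed nonempty throughout. For a penalty parameter $\beta>0$, put
\[
Pw=\big(\sqrt\beta A_1x_1,\dots,\sqrt\beta A_px_p,\ \lambda/\sqrt\beta\big)\qquad\text{and}\qquad\Xi^*=P\Omega^*.
\]

\section{Prediction-correction schemes}\label{sec:road}

\subsection{Roadmap for convergence analysis}

A \emph{scheme} specifies which points $\tilde w\in\Omega$ are \emph{predictors} at a given input $\xi\in\R^{(p+1)m}$. An \emph{iteration} from $\xi$ chooses a predictor and sets
\[
\tilde\xi=P\tilde w,\qquad r=\xi-\tilde\xi,\qquad\xi^+=\xi-\cM r,
\]
where $\cM$ is a fixed linear map. The scheme is \emph{well defined} if every input has a predictor. Given two iterations, we write $\Delta a=a-a'$ for the difference between their values of a quantity $a$. Consider the following properties, in which $\cH,\cG\succ0$.
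\begin{itemize}
\item[(A)] A point $w\in\Omega$ is a predictor at $Pw$ if and only if $w\in\Omega^*$.
\item[(B)] Any two iterations satisfy $\|\Delta\xi^+\|_\cH^2+\|\Delta r\|_\cG^2\le\|\Delta\xi\|_\cH^2$.
\end{itemize}

\begin{theorem}\label{road}
Let $\{\xi^k\}$ be generated by a scheme with properties {\rm(A)} and {\rm(B)}. Then \eqref{contraction} holds and $\{\xi^k\}$ converges. Its limit $\xi^\infty$ lies in $\Xi^*$ if and only if there is a predictor at $\xi^\infty$. In particular, $\xi^\infty\in\Xi^*$ if the scheme is well defined.
\end{theorem}
\begin{proof}
By (A), each $\xi^*\in\Xi^*$ admits an iteration with $r=0$ and $\xi^+=\xi^*$. Comparing it with the $k$-th iteration in (B) gives \eqref{contraction}. Hence $\{\xi^k\}$ is bounded and $r^k\to0$. Take a subsequence $\xi^{k_j}\to\xi^\infty$; then $\xi^{k_j+1}\to\xi^\infty$ too. Compare an arbitrary iteration with the $k_j$-th one in (B), and let $j\to\infty$:
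\[
\|\xi^+-\xi^\infty\|_\cH^2+\|r\|_\cG^2\le\|\xi-\xi^\infty\|_\cH^2 .
\]
Taking $\xi=\xi^k$ shows that $\|\xi^k-\xi^\infty\|_\cH$ is nonincreasing, so $\xi^k\to\xi^\infty$. If $\xi^\infty$ has a predictor $\tilde w$, taking $\xi=\xi^\infty$ gives $r=0$. Thus $\xi^\infty=P\tilde w$, and $\tilde w\in\Omega^*$ by (A). Conversely, every point of $\Xi^*$ has a predictor by (A).
\end{proof}

\subsection{The prototypical algorithmic framework}

In the framework of \cite{HXY}, a matrix $\cQ$ is given, and $\tilde w\in\Omega$ is a predictor at $\xi$ when
\begin{equation}\label{frame}
\theta(x)-\theta(\tilde x)+(w-\tilde w)^TF(\tilde w)\ge(Pw-\tilde\xi)^T\cQ r,\qquad\forall\,w\in\Omega.
\end{equation}

\begin{theorem}\label{abstract}
If $\cH\succ0$, $\cH\cM=\cQ$ and $\cG:=\cQ^T+\cQ-\cM^T\cH\cM\succ0$, then the conclusions of Theorem \ref{road} hold for the framework \eqref{frame}.
\end{theorem}
\begin{proof}
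For $r=0$, \eqref{frame} is \eqref{vi}, which gives (A). Given two iterations, test each inequality \eqref{frame} at the other predictor and add. Since $(\Delta\tilde w)^T\Delta F(\tilde w)=0$, we get $(\Delta\tilde\xi)^T\cQ\Delta r\ge0$. Expanding the square now gives (B):
\[
\|\Delta\xi\|_\cH^2-\|\Delta\xi-\cM\Delta r\|_\cH^2-\|\Delta r\|_\cG^2=2(\Delta\xi-\Delta r)^T\cQ\Delta r\ge0.\qedhere
\]
\end{proof}

\subsection{Remarks}

The expansion just used is that of \cite[Theorem 3.1]{HXY}, applied to two iterations. The difference lies in the treatment of the limit. The proof of \cite[Theorem 3.2]{HXY} passes from a cluster point of $\{P\tilde w^k\}$ to one of $\{\tilde w^k\}$, which need not exist when $P$ has a kernel. Theorem \ref{road} does not use one. When one does exist, for instance when all $A_i$ have full column rank, it is a predictor at $\xi^\infty$, because the inequalities defining predictors are preserved under limits. So that case is covered even if the scheme is not well defined everywhere.

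The existence of saddle points and of predictors is taken for granted in \cite{HXY}. Making these hypotheses explicit loses nothing. Indeed, the assertion $\xi^\infty\in\Xi^*$ itself implies that $\Omega^*\neq\emptyset$ and that $\xi^\infty$ has a predictor, so Theorem \ref{road} yields this assertion in every instance in which it is true.

\section{Primal-dual and dual-primal extensions of the ADMM}\label{sec:alg}

\subsection{Algorithms}

We state the primal-dual (PD) and dual-primal (DP) algorithms of \cite{HXY} together. The iteration index is omitted, $z_i\in\R^m$ stands for the stored vector denoted there by $A_ix_i^k$, and $\Pi$ is the projection onto $\Lambda$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf The extensions PD and DP of the ADMM for \eqref{model}}, with $\beta>0$ and $\nu\in(0,1)$.

The input is $\xi=(\sqrt\beta z_1,\dots,\sqrt\beta z_p,\lambda/\sqrt\beta)$.
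\begin{enumerate}
\item (Prediction Step) For $i=1,\dots,p$ in turn, choose
\[
\tilde x_i\in\arg\min_{x_i\in\X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\mu_0+\frac\beta2\Big\|\sum_{j<i}(A_j\tilde x_j-z_j)+A_ix_i-z_i\Big\|^2\Big\},
\]
where
\[
\begin{array}{lll}
\text{PD:}&\mu_0=\lambda,&\text{and afterwards }\ \tilde\lambda=\Pi\big(\lambda-\beta(\sum_jA_j\tilde x_j-b)\big);\\[1mm]
\text{DP:}&\mu_0=\tilde\lambda,&\text{and beforehand }\ \tilde\lambda=\Pi\big(\lambda-\beta(\sum_jz_j-b)\big).
\end{array}
\]
\item (Correction Step) With $d_i=z_i-A_i\tilde x_i$ and $d_{p+1}=0$, set
\[
z_i^+=z_i-\nu(d_i-d_{i+1}),\qquad
\lambda^+=\begin{cases}\tilde\lambda+\nu\beta d_1&\text{(PD)},\\ \tilde\lambda+\beta(d_1+\dots+d_p)&\text{(DP)}.\end{cases}
\]
\end{enumerate}
\end{minipage}}\end{center}

Both are schemes, since $\xi-\xi^+$ is linear in $r$. Replacing $(A_i,b,z_i,\lambda)$ by $(\sqrt\beta A_i,\sqrt\beta b,\sqrt\beta z_i,\lambda/\sqrt\beta)$ turns $\beta$ into $1$ and leaves $\xi$, $\Xi^*$ and the cone $\Lambda$ unchanged. \emph{We therefore take $\beta=1$.}

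Let $\epsilon=1$ for PD and $\epsilon=0$ for DP. For $v=(v_1,\dots,v_p,v_0)$, define
\begin{equation}\label{norms}
\begin{aligned}
\|v\|_\cH^2&=\|v_0+\epsilon(v_1+\dots+v_p)\|^2+\frac1\nu\sum_{i=1}^p\|v_i+\dots+v_p\|^2,\\
\|v\|_\cG^2&=\|v_0+\epsilon(v_1+\dots+v_p)\|^2+(1-\nu)\sum_{i=1}^p\|v_i\|^2.
\end{aligned}
\end{equation}
These sums of squares vanish only at $v=0$. They are the quadratic forms of the matrices $\cH_{PD},\cG_{PD}$ and $\cH_{DP},\cG_{DP}$ of \cite{HXY}.

\subsection{Analysis for the prediction step}

Introduce the partial sums and the running multipliers
\[
s_i=z_i+\dots+z_p,\qquad s_{p+1}=0,\qquad\mu_i=\mu_{i-1}+d_i\qquad(i=1,\dots,p),
\]
and let $\sigma=\mu_p$ for PD and $\sigma=\lambda$ for DP. In both cases $\tilde\lambda=\Pi(\sigma-s_1+b)$, and the smooth part of the $i$-th subproblem has gradient $-A_i^T\mu_i$ at $\tilde x_i$. By Lemma \ref{opt}, $\tilde w\in\Omega$ is a predictor at $\xi$ if and only if
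\begin{equation}\label{pred}
\begin{cases}
\theta_i(x_i)-\theta_i(\tilde x_i)-(x_i-\tilde x_i)^TA_i^T\mu_i\ge0,&\forall\,x_i\in\X_i,\ \ i=1,\dots,p,\\[1mm]
(\ell-\tilde\lambda)^T(\tilde\lambda-\sigma+s_1-b)\ge0,&\forall\,\ell\in\Lambda.
\end{cases}
\end{equation}
From now on we fix two iterations and abbreviate $|a|:=\|\Delta a\|$.

\begin{lemma}\label{tele}
For both algorithms,
\begin{equation}\label{sum}
|\mu_p|^2+|\tilde\lambda+s_1|^2+|\sigma-\tilde\lambda|^2+\sum_{i=1}^p\big(|s_i-d_i|^2-|s_i|^2\big)\le|\mu_0+s_1|^2+|\sigma|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Test each line of \eqref{pred} for one iteration at the predictor of the other, and add the two versions. This gives
\[
(\Delta\mu_i)^T\Delta(z_i-d_i)\ge0\quad(i=1,\dots,p),\qquad(\Delta\tilde\lambda)^T\Delta(\sigma-s_1-\tilde\lambda)\ge0.
\]
Apply Lemma \ref{three} to these pairs, with $c=\Delta s_{i+1}$ and $c=\Delta s_1$ respectively:
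\begin{align*}
|\mu_i+s_{i+1}|^2+|s_i-d_i|^2&\le|\mu_{i-1}+s_i|^2+|s_{i+1}|^2\qquad(i=1,\dots,p),\\
|\tilde\lambda+s_1|^2+|\sigma-\tilde\lambda|^2&\le|\sigma|^2+|s_1|^2.
\end{align*}
Add the $p+1$ inequalities. The terms $|\mu_i+s_{i+1}|^2$ telescope, and $s_{p+1}=0$.
\end{proof}

\subsection{Analysis for the correction step}

\begin{lemma}\label{propB}
Both algorithms have property {\rm(B)} with the norms \eqref{norms}.
\end{lemma}
\begin{proof}
The correction step gives $s_i^+=s_i-\nu d_i$, so
\[
|s_i-d_i|^2-|s_i|^2=\tfrac1\nu\big(|s_i^+|^2-|s_i|^2\big)+(1-\nu)|d_i|^2.
\]
For PD, the terms $|\mu_p|^2$ and $|\sigma|^2$ in \eqref{sum} cancel, while $\tilde\lambda+s_1=\lambda^++s_1^+$ and $\mu_0=\lambda$. For DP, the terms $|\tilde\lambda+s_1|^2$ and $|\mu_0+s_1|^2$ cancel, while $\mu_p=\lambda^+$ and $\sigma=\lambda$. In either case \eqref{sum} becomes
\[
\Big[|\lambda^++\epsilon s_1^+|^2+\frac1\nu\sum_{i=1}^p|s_i^+|^2\Big]
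+\Big[|\sigma-\tilde\lambda|^2+(1-\nu)\sum_{i=1}^p|d_i|^2\Big]
\le|\lambda+\epsilon s_1|^2+\frac1\nu\sum_{i=1}^p|s_i|^2.
\]
This is (B), because $r=(d_1,\dots,d_p,\lambda-\tilde\lambda)$ and $\sigma=\lambda+\epsilon(d_1+\dots+d_p)$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{main}
Let $p\ge1$, $\beta>0$ and $\nu\in(0,1)$, and let $\{\xi^k\}$ be generated by PD or DP. Then \eqref{contraction} holds with the norms \eqref{norms}, and $\{\xi^k\}$ converges to a point $\xi^\infty$. If the algorithm is well defined, then $\xi^\infty\in\Xi^*$. More precisely, $\xi^\infty\in\Xi^*$ if and only if the subproblems are solvable at the input $\xi^\infty$.
\end{theorem}
\begin{proof}
If $\xi=P\tilde w$, then $d_i=0$, $\mu_i=\sigma=\tilde\lambda$ and $s_1=\sum_iA_i\tilde x_i$, so \eqref{pred} is \eqref{saddle} for $\tilde w$. This is (A). Lemma \ref{propB} gives (B), and Theorem \ref{road} applies.
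\end{proof}

\section{Solvability of the prediction step}\label{sec:ex}

This section is not needed for the proofs above. Chen, Sun and Toh \cite{CST} showed that ADMM subproblems can be unsolvable although a saddle point exists. We show that, for PD and DP, solvability along the generated sequence alone does not imply $\xi^\infty\in\Xi^*$.

Take $p=m=1$, $\beta=1$, $\nu=3/4$, $x=(a,t)\in\X_1=\R^2$, the constraint $A_1x=a\ge-1$, and the convex function
\[
\theta(a,t)=\max\Big\{\tfrac12a_+^2,\ \sqrt{(a+1)^2+t^2}-t\Big\},\qquad a_+=\max\{a,0\}.
\]
It is nonnegative and vanishes exactly when $a=-1$ and $t\ge0$. Hence $((-1,0),0)$ is a saddle point, and every saddle point has $a=-1$. In particular $(0,0)\notin\Xi^*$.

The subproblem minimizes $\theta(a,t)+\frac12(a-c)^2$ with $c=z_1+\mu_0$. Let $c>0$. The lower bound $\frac12a_+^2+\frac12(a-c)^2$ is minimized only at $a=c/2$. It is attained there for large $t$, since the second entry of the maximum tends to $0$ as $t\to\infty$. So the subproblem is solvable and $A_1\tilde x=c/2$. For every $\tau>0$ we obtain
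\[
\begin{array}{c|c|c|c|c|c}
&\xi=(z_1,\lambda)&c&d_1&\tilde\lambda&\xi^+\\ \hline
\text{PD}&(3\tau,\tau)&4\tau&\tau&0&(3/4)\,\xi\\
\text{DP}&(5\tau,4\tau)&5\tau&5\tau/2&0&(5/8)\,\xi
\end{array}
\]
Thus each algorithm generates an infinite sequence converging to $(0,0)\notin\Xi^*$. Appending blocks with $\theta_i=0$, $A_i=0$ and $z_i=0$ gives the same example for every $p$.

\section{Conclusions}\label{sec:end}

The convergence of both extensions of the ADMM follows from $p+1$ applications of Lemma \ref{three} and the short limit argument of Theorem \ref{road}. No prediction or correction matrix has to be formed, and the two orders of updating differ only in which pair of terms cancels in \eqref{sum}. For the algorithms and for the abstract framework alike, no rank condition is needed, and the limit represents a saddle point exactly when the prediction step can be carried out from it.

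\end{document}
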